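# The Oracle Property of the Adaptive Group LAD-LASSO under Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive group LAD-LASSO is meant for data with outliers in the response, but its oracle property was established for uncontaminated samples. We let an adversary who sees the data replace $m$ of the $n$ responses, and determine, up to logarithmic factors, how large $m$ may be. We assume Gaussian predictors with a well-conditioned covariance, and independent errors with median zero, positive density at zero and finite Fisher information. The significant groups contain $q\le n/\log^5n$ coefficients, and the tuning parameters satisfy explicit rate conditions. The number of groups may far exceed $n$. Put
$$m_*=\min\{n^{1/2},\ (n^3/q)^{1/5}\}.$$
If $m\le m_*/\log^5n$, each linear contrast keeps its oracle normal limit, uniformly over the contamination. If $m\ge m_*\log^2n$, the adversary can move any given contrast by an unbounded number of standard errors. The tolerance therefore falls from about $n^{1/2}$ to about $n^{2/5}$ as $q$ grows. When the signal is strong enough for correct selection, a smoothed refit has the same limit for all $m=o(\sqrt{n/\log n})$.

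Keywords: **Group LASSO, Least absolute deviation, Adversarial contamination, Oracle property**

## 1 Introduction

A regression analysis often has to decide which predictors matter and to estimate their effects from responses that cannot all be trusted. When the predictors come in groups, the first task can be handled by the group LASSO (Yuan and Lin, 2006) and its adaptive version (Zou, 2006; Wang and Leng, 2008). For the second, squared error can be replaced by the least absolute deviation (LAD) loss, as in the LAD-LASSO (Wang et al., 2007).

Lilly and Billor combined these ideas in the adaptive group LAD-LASSO. Their main theorem is an oracle property in fixed dimension. Ciuperca (2019) treated quantile loss with $O(n^c)$ groups, $c<1$, under a design condition that, for Gaussian predictors, makes the number of groups $o(\sqrt n)$. Fan et al. (2014) obtained an oracle property for ungrouped predictors in ultra-high dimension. These theorems allow heavy tails, but every observation follows the model.

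For corrupted responses, Nguyen and Tran (2013) studied support recovery. Karmalkar and Price (2019), Dalalyan and Thompson (2019), Chinot (2020) and Diakonikolas et al. (2026) obtained rates of estimation. Azar et al. (2025) bounded the effect of adversarial deletions on least squares. These works do not give the number of outliers at which LAD loses its limiting distribution.

We find that number, up to logarithms, for Gaussian predictors and the errors and tuning parameters described in Sections 2 and 3. Since the LAD score is bounded, one might expect about $\sqrt n$ outliers to be tolerated. This is correct while the number $q$ of significant coefficients is at most $\sqrt n$. For larger $q$, up to $n/\log^5n$, the answer is $(n^3/q)^{1/5}$.

The cause is that a LAD fit interpolates as many observations as it has parameters, and the scores of those observations are unusually sensitive. The closest result we know is due to Pintelas (2026). For Gaussian data in proportional dimension, he showed that piecewise linear losses are critical for cross-validation, with a variance inflation that grows like the cube root of the number of folds. A cube root also appears in our stability bound, which must hold for all contaminations at once. Without contamination, normality in high dimension for Gaussian predictors is familiar (El Karoui et al., 2013; Bellec et al., 2022).

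Section 2 gives the model and an initial estimator. Section 3 treats the adaptive method, its tuning and its properties. Section 4 introduces the smoothed refit, and Section 5 concludes. Proofs are in the Appendix.

## 2 Group LAD-LASSO

We observe an $n\times p$ matrix $X$ with rows $x_i^T$, and
$$y=X\beta^*+\varepsilon+\theta,\qquad \theta\in\Theta_m=\{\theta\in\mathbb R^n:\ \theta\text{ has at most }m\text{ nonzero entries}\}.\tag{1}$$
The predictors form $K$ groups of size at most $d$. Let $S=\{k:\beta_k^*\ne0\}$, $s=|S|$ and $\beta_{\min}=\min_{k\in S}\|\beta_k^*\|$. Let $q$ be the total size of the groups in $S$. We write $X^k$ and $X^S$ for column blocks, $\|\cdot\|$ for the Euclidean or operator norm, and $\ell=\log n$. We assume the following.

- **(A1)** The $x_i$ are iid $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ for a fixed $C_0$.
- **(A2)** The $\varepsilon_i$ are iid and independent of $X$. Their fixed density $f$ is absolutely continuous with finite Fisher information. Their median is zero, and $f(0)>0$.
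- **(A3)** $1\le q\le n/\ell^5$ and $m=o(n)$.

Normal, Laplace, $t$ and Cauchy errors satisfy (A2). A statement holds *uniformly* if it holds simultaneously for all $\theta\in\Theta_m$ and all minimizers of the criterion concerned. The positions and sizes of the outliers may thus depend on $(X,\varepsilon)$ in any way. We abbreviate "with probability tending to one" to "whp", and use outer probability where needed. Put
$$\mu_n=\frac mn\sqrt{\log\frac{en}m},\qquad \rho_n=\sqrt{\frac qn}+\mu_n,$$
with $\mu_n=0$ if $m=0$.

The group LAD-LASSO $\tilde\beta$ minimizes $\frac12\|y-X\beta\|_1+n\lambda_0\sum_k\|\beta_k\|$. It serves only as an initial estimator. The following bound is of a known type (Kato, 2011; Dalalyan and Thompson, 2019).

**Proposition 1.** *Assume (A1)–(A3). Let $\lambda_0=A_n\sqrt{(d+\log K)/n}$ with $A_n\to\infty$, and suppose that $\tilde\rho_n=\sqrt s\,\lambda_0+\mu_n\to0$. Then $\|\tilde\beta-\beta^*\|=O_p(\tilde\rho_n)$ uniformly.*

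## 3 Adaptive Group LAD-LASSO

The adaptive estimator $\hat\beta$ minimizes
$$Q(\beta)=\frac12\|y-X\beta\|_1+n\sum_{k=1}^K\lambda_k\|\beta_k\|,\tag{2}$$
where the $\lambda_k\in[0,\infty]$ may depend on the observed data, and $\infty\cdot0=0$.

### 3.1 Tuning Parameter Selection

Define
$$a_n=\sup_{\theta\in\Theta_m}\max_{k\in S}\lambda_k,\qquad b_n=\inf_{\theta\in\Theta_m}\min_{k\notin S}\lambda_k,\qquad \tau_n=\sqrt{\frac{d+\log K}n}+\ell\sqrt{\frac{\rho_n(q+m)}n}.$$
Our condition on the tuning parameters is
$$n\sqrt s\,\rho_na_n\to_p0,\qquad b_n/\tau_n\to_p\infty.\tag{W}$$
In fixed dimension with $m\le\sqrt n/\ell^5$, this is exactly the condition $\sqrt n\,a_n\to_p0$, $\sqrt n\,b_n\to_p\infty$ of Lilly and Billor.

Suppose that Proposition 1 applies and that $\beta_{\min}/\tilde\rho_n\to\infty$. Then (W) holds for either of the following choices.

- Take $\lambda_k=\lambda\,1\{\|\tilde\beta_k\|\le t_n\}$, with $\tilde\rho_n\ll t_n\le\beta_{\min}/2$ and $\lambda\gg\tau_n$. Then $a_n=0$ and $b_n\ge\lambda$ whp.
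- Take $\lambda_k=\lambda/\|\tilde\beta_k\|^\gamma$, with fixed $\gamma>0$ and $\tau_n\tilde\rho_n^{\,\gamma}\ll\lambda\ll\beta_{\min}^\gamma/(n\sqrt s\rho_n)$. Then $a_n=O_p(\lambda\beta_{\min}^{-\gamma})$ and $1/b_n=O_p(\tilde\rho_n^{\,\gamma}/\lambda)$.

### 3.2 Theoretical Properties

The first two theorems allow any vanishing fraction of outliers.

**Theorem 1.** *(Estimation Consistency) Under (A1)–(A3) and (W), $\|\hat\beta-\beta^*\|=O_p(\rho_n)$ uniformly.*

**Theorem 2.** *(Selection Consistency) Under (A1)–(A3) and (W), whp and uniformly, $\hat\beta_k=0$ for all $k\notin S$. If also $\beta_{\min}/\rho_n\to\infty$, then whp and uniformly the selected groups are exactly $S$.*

The limiting distribution is more fragile. Fix any deterministic sequence of nonzero vectors $\alpha\in\mathbb R^q$. Let $\Sigma_S$ be the covariance of the significant predictors, and put
$$\sigma^2=\alpha^T\Sigma_S^{-1}\alpha,\qquad T_n=\frac{\alpha^T\Sigma_S^{-1}(X^S)^T\operatorname{sgn}(\varepsilon)}{2f(0)\,\sigma\sqrt n}.$$
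The variable $T_n$ does not involve $\theta$, and its law is $N(0,1/(4f(0)^2))$. Our main result is the following.

**Theorem 3.** *(Oracle Property) Assume (A1)–(A3) and (W), and let $m_*=\min\{n^{1/2},(n^3/q)^{1/5}\}$.*

*(i) If $m\le m_*/\ell^5$, then uniformly*
$$\sqrt n\,\alpha^T(\hat\beta_S-\beta_S^*)/\sigma=T_n+o_p(1).\tag{3}$$

*(ii) If $m\ge m_*\ell^2$, then for every fixed $M$, whp there is $\theta\in\Theta_m$ for which every minimizer of (2) satisfies*
$$\sqrt n\,\alpha^T(\hat\beta_S-\beta_S^*)/\sigma\ge M.$$
*This $\theta$ can be supported on the first $\lceil m_*\ell^2\rceil$ observations.*

For $q=n^a$ with $0\le a<1$, the critical number of outliers has exponent $\min\{1/2,(3-a)/5\}$. The choice $\lambda_k=0$ on $S$ and $\lambda_k=\infty$ elsewhere satisfies (W). Part (ii) therefore applies even to the LAD fit that knows $S$.

The proof shows that, for $m\le q$, the outliers can move the vector of LAD scores by about $m^{1/3}q^{1/6}$. The adversary has exponentially many choices, and picking the one best aligned with the contrast gains a factor $\sqrt m$. The product $m^{5/6}q^{1/6}$ reaches $\sqrt n$ at $m=(n^3/q)^{1/5}$.

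Gaussian predictors are not needed in fixed dimension. The next statement is elementary. Its case $m=0$ gives the three theorems of Lilly and Billor, with the rate and limiting covariance printed there corrected to $n^{-1/2}$ and $\Sigma_S^{-1}/(4f(0)^2)$.

**Proposition 2.** *Let $p$, the groups and $\beta^*$ be fixed. Let the $x_i$ be iid with $Ex_ix_i^T=\Sigma$ positive definite. Let the errors be iid and independent of $X$, with median zero and a density that is continuous and positive at zero. Suppose that $\sqrt n\,a_n\to_p0$, $\sqrt n\,b_n\to_p\infty$ and $\max_{|O|\le m}\sum_{i\in O}\|x_i\|=o_p(\sqrt n)$. Then whp and uniformly the selected groups are $S$, and (3) holds uniformly.*

## 4 A Smoothed Refit

The loss of tolerance for large $q$ can be repaired. Let $h=1/\ell$, and let $H$ be the loss of Huber (1964): $H(x)=x^2/(2h)$ for $|x|\le h$, and $H(x)=|x|-h/2$ otherwise. Let $\check\beta$ minimize $\sum_iH(y_i-x_i^T\beta)$ over vectors supported on the groups selected by $\hat\beta$.

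**Theorem 4.** *Assume (A1)–(A3), (W) and $\beta_{\min}/\rho_n\to\infty$. If $m=o(\sqrt{n/\ell})$, then (3) holds uniformly with $\check\beta$ in place of $\hat\beta$.*

No method can improve on this by more than a factor of order $\sqrt\ell$, by the usual two-point argument. Take two parameters that differ by $cm/n$ in one significant coordinate. Since $\int|f'|<\infty$, for small $c$ the two clean samples can be coupled with the same $X$ and with at most $m/2$ differing responses on average. If $m\gg\sqrt n$, then whp each sample is an admissible contamination of the other. No estimator is then uniformly $\sqrt n$-consistent for that coordinate at both parameters.

## 5 Conclusions

Under (A1)–(A3) and (W), the adaptive group LAD-LASSO discards the insignificant groups for any vanishing fraction of adversarial responses. Its oracle distribution survives only up to about $\min\{n^{1/2},(n^3/q)^{1/5}\}$ outliers. With enough signal, a smoothed refit restores a tolerance of about $n^{1/2}$ with the same asymptotic variance.

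We have not determined the exact logarithmic factor in the threshold. Non-Gaussian predictors in growing dimension, and outliers in the predictors, are not covered.

## 6 Appendix

### 6.1 Preliminaries

Positive constants $c,C$ depend only on $C_0$ and $f$ and may change from line to line. The sample size is taken large. For an index set $J$, the matrix $W_J$ consists of the rows of $W$ in $J$.

We use symmetrization, contraction, Gaussian concentration, and the inequalities of Chevet and Sudakov (see Vershynin, 2018). We also use three facts about an $n\times r$ standard Gaussian matrix $W$ with $1\le r\le n/\ell^5$.

- **(G1)** Whp, $\|W_J\|^2\le C(r+|J|\ell)$ for all $J$. Also $\|Wv\|\le2\sqrt n\|v\|$ and $\|Wv\|_1\ge n\|v\|/2$ for all $v$. These follow from concentration and a union bound.
- **(G2)** Whp, $\|v\|\le C\sqrt{\ell/r}\,\|v\|_1$ whenever $W^Tv=0$. This is the Kashin–Garnaev–Gluskin bound (Garnaev and Gluskin, 1984; Vershynin, 2018, Section 9.4). It is trivial for $r\le\ell$.
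- **(G3)** For $1\le j\le r/2$, an $r\times r$ standard Gaussian matrix has at least $j$ singular values that are at most $Cj/\sqrt r$, except with probability $Ce^{-cj^2}$ (Szarek, 1991).

By (A2), $f$ is bounded and continuous. Fix $\nu>0$ such that $f\ge f(0)/2$ on $[-3\nu,3\nu]$ and $P(|\varepsilon_1|\le3\nu)\le1/4$. Call $i$ *near* if $|\varepsilon_i|\le\nu$, and *far* otherwise. Define the convex function
$$D(\delta)=\sum_{i\text{ near}}\big(|\varepsilon_i-x_i^T\delta|-|\varepsilon_i|\big)-\sum_{i\text{ far}}\operatorname{sgn}(\varepsilon_i)x_i^T\delta .$$
For every $\theta\in\Theta_m$,
$$\|\varepsilon+\theta-X\delta\|_1-\|\varepsilon+\theta\|_1\ \ge\ D_m(\delta):=D(\delta)-2\max_{|O|\le m}\|X_O\delta\|_1.\tag{4}$$

**Lemma 1.** *Let $\mathcal K$ be a deterministic subset of the ball of radius $R\le1$, and let $\omega=E\sup_{\delta\in\mathcal K}|x_1^T\delta|$. Uniformly over $\delta\in\mathcal K$,*
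$$D_m(\delta)\ge cn\|\delta\|^2-O_p(\sqrt n\,\omega+nR\mu_n).$$

*Proof.* For real $t$,
$$E\big[1\{|\varepsilon_1|\le\nu\}(|\varepsilon_1-t|-|\varepsilon_1|+t\operatorname{sgn}\varepsilon_1)\big]\ge c\min(t^2,\nu^2).$$
Since $E\operatorname{sgn}\varepsilon_1=0$, this gives $ED(\delta)\ge cn\|\delta\|^2$. Each summand of $D$ is a 1-Lipschitz function of $x_i^T\delta$ that vanishes at zero. Symmetrization and contraction give $E\sup_{\mathcal K}|D-ED|\le4\sqrt n\,\omega$.

Finally, $\max_O\|X_O\delta\|_1$ is the maximum of $u^TX\delta$ over $m$-sparse $u\in[-1,1]^n$. This set of vectors $u$ has radius $\sqrt m$ and Gaussian width at most $Cn\mu_n$. Chevet's inequality bounds the expected supremum over $\mathcal K$ by $C(\sqrt m\,\omega+nR\mu_n)$. ∎

### 6.2 Proof of Proposition 1

Take any $M_n\to\infty$ such that $R=M_n\tilde\rho_n\le1$. Let
$$\mathcal K=\Big\{\delta:\ \|\delta\|\le R,\ \lambda_0\sum_k\|\delta_k\|\le R^2\Big\}.$$
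Then $\omega\le CR^2\sqrt{d+\log K}/\lambda_0=CR^2\sqrt n/A_n$. By (4) and Lemma 1, twice the increment of the criterion from $\beta^*$ to $\beta^*+\delta$ is at least
$$cn\|\delta\|^2+2n\lambda_0\sum_k\|\delta_k\|-4n\lambda_0\sqrt sR-O_p(nR^2/A_n+nR\mu_n).$$
On the boundary of $\mathcal K$ this is at least $(c-o_p(1))nR^2$. By convexity, whp every minimizer lies in $\beta^*+\mathcal K$. Since $M_n$ may diverge arbitrarily slowly, the result follows. ∎

### 6.3 Proof of Theorems 1 and 2

Let $\beta^\circ$ be any minimizer of $Q$ among vectors supported on $S$. Apply Lemma 1 to the sphere of radius $R=M_n\rho_n\le1$ in those coordinates, for which $\omega\le CR\sqrt q$. The penalty changes by at most $n\sqrt s\,a_nR$, and (W) implies $\sqrt s\,a_n=o_p(n^{-1/2})$. As in Section 6.2, uniformly,
$$\|\beta^\circ-\beta^*\|=O_p(\rho_n).\tag{5}$$

The optimality conditions give a subgradient $\psi$ of $\|\cdot\|_1$ at $y-X\beta^\circ$ such that $\|(X^S)^T\psi\|\le2n\sqrt s\,a_n$ and, for every $\beta$,
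$$Q(\beta)\ge Q(\beta^\circ)+\sum_{k\notin S}\Big(n\lambda_k-\tfrac12\|(X^k)^T\psi\|\Big)\|\beta_k\|.\tag{6}$$

Put $R=\rho_n\sqrt\ell$. Let $V$ be the set of $v\in\{\pm1\}^n$ for which some $\delta$, supported on $S$ with $\|\delta\|\le R$, satisfies $v_i(\varepsilon_i-x_i^T\delta)\ge0$ for all but at most $m$ indices. This set depends only on $(X^S,\varepsilon)$. By (5), whp and uniformly, $\psi$ lies in its convex hull.

Almost surely, $n$ such affine functions on $\mathbb R^q$ have at most $(2n+1)^q$ sign patterns, each with at most $q$ zeros. Hence $\log|V|\le C(q+m)\ell$.

By (G1), at most $q$ indices have $|x_i^T\delta|>CR\sqrt\ell$. The number with $|\varepsilon_i|\le CR\sqrt\ell$ is $O_p(n\rho_n\ell)$. Since $q+m\le n\rho_n$, we obtain
$$\max_{v\in V}\|v-\operatorname{sgn}\varepsilon\|^2=O_p(\min\{n,n\rho_n\ell\}).$$

For $k\notin S$, write $X^k=X^SA^k+Z^k$. Here $\|A^k\|\le C$, and $Z^k$ is Gaussian, independent of $(X^S,\varepsilon)$, with iid rows of covariance at most $C_0I$. Condition on $(X^S,\varepsilon)$ and split $v=\operatorname{sgn}\varepsilon+(v-\operatorname{sgn}\varepsilon)$. Concentration and a union bound give
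$$\max_{k\notin S}\max_{v\in V}\|(Z^k)^Tv\|=O_p\Big(\sqrt{n(d+\log K)}+\sqrt{n\rho_n\ell\,(q+m)\ell}\Big)=O_p(n\tau_n).$$
Thus $\max_{k\notin S}\|(X^k)^T\psi\|=O_p(n\tau_n)$ uniformly. By (W) and (6), whp every minimizer of $Q$ is supported on $S$. Both theorems now follow from (5). ∎

The bound (5) also holds for the unpenalized LAD fit on $S$. Comparing the values of $Q$ at that fit and at $\hat\beta$ gives, uniformly,
$$\|y-X\hat\beta\|_1\le\min_{\beta\text{ supported on }S}\|y-X\beta\|_1+o_p(1),\tag{7}$$
because the two penalties differ by $O_p(n\sqrt s\,a_n\rho_n)$.

### 6.4 Stability of the LAD Scores

Groups play no role in this subsection. Let $W$ be an $n\times r$ standard Gaussian matrix with rows $w_i^T$, independent of $\varepsilon$. Assume $1\le r\le n/\ell^5$ and $1\le m\le n^{2/3}$.

The *clean problem* minimizes $\|\varepsilon-W\zeta\|_1$. For $|O|=m$ and $u\in[-1,1]^O$, the *tilted problem* minimizes
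$$\sum_{i\notin O}|\varepsilon_i-w_i^T\zeta|-u^TW_O\zeta .\tag{8}$$
A point $\zeta$ with residuals $\xi=\varepsilon-W\zeta$ solves (8) if and only if there is a *score vector* $\psi$ with
$$W^T\psi=0,\qquad\psi_O=u,\qquad\psi_i\in\partial|\cdot|(\xi_i)\quad(i\notin O).$$
The clean problem is the case $O=\emptyset$. Let $\mathcal U$ be the set of pairs $(O,u)$ with $|O|=m$ and all $u_i\in n^{-3}\mathbb Z\cap[-1,1]$. Then $|\mathcal U|\le n^{5m}$.

The increments of (8) also obey the lower bound (4), with $W$ for $X$. Apply Lemma 1 with $R=\ell^{-2}$. Whp the clean problem, all tilted problems, all problems with response $\varepsilon+\theta$, and $D$ have minimizers, and all these minimizers satisfy
$$\|\zeta\|\le\ell^{-2}.\tag{9}$$

Fix $(O,u)$. Almost surely, any $r$ rows of $W$ are linearly independent and no $r+1$ residuals vanish together. Also almost surely, for $J\subset O^c$ with $|J|<r$, no vector $W_O^Tu+\sum_{i\notin O\cup J}\pm w_i$ lies in the span of the rows in $J$. A score vector therefore has at least $r$ coordinates outside $O$ in $(-1,1)$, and every minimizer has zero residual at these coordinates.

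Hence the minimizer and its score vector are unique, and exactly $r$ residuals outside $O$ vanish. Their index set is the *basis* $B$. The same argument applies to the clean problem and to $D$. We use the superscript $0$ for the clean solution and $O,u$ for the tilted one.

**Lemma 2.** *The following hold whp.*

*(a) In the clean problem and in every problem of $\mathcal U$, for each integer $j$ with $Cm\ell\le j\le n$, fewer than $j$ near indices $i\notin O$ have $0<|\xi_i|\le cj/n$.*

*(b) Let $k\ge1$ and $L\subset B^0$ with $|L|\le k$. Let $W_{B^0\setminus L}\delta=0$ and $Ck\ell/n\le\|\delta\|\le1$. Then at least $cn\|\delta\|$ indices $i\notin B^0$ satisfy*
$$\psi_i^0w_i^T\delta\ge\|\delta\|/20>|\xi_i^0|.$$

*Proof.* Fix one problem. The event that it has a given basis $B$ and given signs $\psi_i$, $i\notin B\cup O$, is the intersection of a condition on $W$ alone with the conditions
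$$\psi_i(\varepsilon_i-w_i^TW_B^{-1}\varepsilon_B)>0,\qquad i\notin B\cup O.$$
Given $W$, $B$, $\varepsilon_B$ and the signs, these $\varepsilon_i$ are therefore independent, each restricted to one side of $w_i^T\zeta$. If $|w_i^T\zeta|\le2\nu$, that side has probability at least $1/4$. For such $i$, the conditional probabilities satisfy
$$ct\le P(|\xi_i|\le t)\le Ct,\qquad0<t\le\nu.\tag{10}$$

(a) A near index with $|\xi_i|\le\nu$ has $|w_i^T\zeta|\le2\nu$. For small $c$, the probability that there are $j$ indices as in (a) is thus at most $\binom nj(Ccj/n)^j\le e^{-j}$. Sum over $j\ge6m\ell$ and over the problems.

(b) Let $v$ be a unit vector. Since $W^T\psi^0=0$, (G1) gives
$$\sum_i(\psi_i^0w_i^Tv)_+=\tfrac12\sum_i|\psi_i^0w_i^Tv|\ge n/4-\sqrt{rn}.$$
By (9) and (G1), only $o(n)$ indices lie in $B^0$ or have $|w_i^T\zeta^0|>2\nu$. By Cauchy–Schwarz they contribute $o(n)$ to the sum. Terms smaller than $1/10$ contribute at most $n/10$. The remaining terms sum to at least $n/10$, so there are at least $n/400$ of them, again by Cauchy–Schwarz.

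These remaining indices are determined by $v$ and the conditioning. Put $c_1=\min(\nu,1/30)$. By (10) and Chernoff's bound, for $j\le n$ at least $cj$ of them have $|\xi^0_i|\le c_1j/n$, except with probability $e^{-cj}$.

For all $L$ with $|L|\le k$, take $1/n$-nets of the unit spheres of $\ker W_{B^0\setminus L}$. Together these contain at most $n^{3k}$ points. Take a union bound over them, over $j\ge Ck\ell$ and over $k$. Given $\delta$, use $j=\lfloor n\|\delta\|\rfloor$ and the net point nearest to $\delta/\|\delta\|$. The approximation changes $w_i^Tv$ by at most $2/\sqrt n$, which proves (b). ∎

**Lemma 3.** *The following hold whp.*

*(a) Every far index has $|\xi_i^0|\ge\nu/2$. In particular, $B^0$ consists of near indices.*

*(b) For every integer $j\ge\ell$, fewer than $j$ indices $i\in B^0$ have $1-|\psi_i^0|\le cj/r$.*

*(c) Let $1\le j\le n$. If $\psi\in[-1,1]^n$ satisfies $W^T\psi=0$ and differs from $\psi^0$ in at most $j$ coordinates outside $B^0$, then $\|\psi-\psi^0\|_1\le Cj\ell$.*

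*Proof.* Let $N$ be the number of far indices, so that $N\ge n/2$ whp. Put $G=\sum_{i\text{ far}}\operatorname{sgn}(\varepsilon_i)w_i$. Set $w_i^\circ=w_i-\operatorname{sgn}(\varepsilon_i)G/N$ for far $i$, and $w_i^\circ=w_i$ for near $i$. Given $\mathcal A=\sigma(\varepsilon,w_1^\circ,\dots,w_n^\circ)$, the vector $G$ is $N(0,NI)$.

(a) The minimizer $\tilde\zeta$ of $D$ depends only on $\varepsilon$, $G$ and the near rows. Given these, $w_i^{\circ T}\tilde\zeta$ is centered normal with variance at most $\|\tilde\zeta\|^2$ for far $i$. By (9) and $\|G\|/N=o_p(1)$, we get $\max_{i\text{ far}}|w_i^T\tilde\zeta|=o_p(1)$. Whp the far residuals thus have the signs of the errors, so $\tilde\zeta$ satisfies the clean optimality conditions. Hence $\tilde\zeta=\zeta^0$, and (a) follows.

*An inequality for boxes.* For a set $B$ of $r$ near indices, put
$$g_B=\sum_{i\text{ near},\,i\notin B}\operatorname{sgn}(\varepsilon_i-w_i^TW_B^{-1}\varepsilon_B)\,w_i,\qquad U_B=-W_B^{-T}(G+g_B).$$
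The set $B$ is the basis for $D$ exactly when $U_B\in[-1,1]^B$. These events are almost surely disjoint. By part (a), whp $U_{B^0}=\psi^0_{B^0}$.

Let $\mathcal G$ be the event that $\max_{i\text{ near}}|w_i^TG|\le N/8$ and $\max_{|B|=r}\|W_B\|^2\le N/8$. It holds whp, since the first maximum is $O_p(\sqrt{n(r+\ell)\ell})$ and the second is at most $Cr\ell$.

We claim that every $\mathcal A$-measurable box $\mathcal R\subset[-1,1]^B$ with side lengths $2\pi_i$ satisfies
$$P(U_B\in\mathcal R,\ \mathcal G\mid\mathcal A)\le P(U_B\in[-1,1]^B\mid\mathcal A)\prod_{i\in B}\pi_ie^{(1-\pi_i)/2}.\tag{11}$$
The conditional density of $U_B$ at $x$ is proportional to $\exp\{-\|W_B^Tx+g_B\|^2/(2N)\}$. The coordinatewise increasing affine map from $\mathcal R$ onto the cube moves $x$ by a vector $v$ with $|v_i|\le2(1-\pi_i)$. If the value of $G$ corresponding to $x$ satisfies $\mathcal G$, this move lowers the log density by at most
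$$\|v\|_1/8+\|v\|^2/16\le\|v\|_1/4\le\sum_i(1-\pi_i)/2.$$
The map has Jacobian $\prod_i\pi_i^{-1}$, so a change of variables proves (11).

(b) For $j\le r$, apply (11) to the $\binom rj2^j$ boxes in which $j$ coordinates lie within $cj/r$ of specified endpoints. The products in (11) sum to at most $(ce^{3/2})^j\le e^{-j}$ for small $c$. Sum over $B$, using disjointness, and then over $j\ge\ell$.

(c) Write $B=B^0$ and $\Delta=\psi-\psi^0$. Let $E$ be the support of $\Delta$ outside $B$. From $W^T\Delta=0$,
$$\Delta_B=-W_B^{-T}\Big(\sum_{i\in E}\Delta_iw_i^\circ+tG\Big)=v+tU_B,\qquad|t|\le 4j/n,$$
where $\|v\|_\infty\le6$ and $v$ lies in
$$V_{B,E}=W_B^{-T}\operatorname{span}\{g_B,\ w_i^\circ:i\in E\}.$$
For each fixed $B$ and $E$, this space is $\mathcal A$-measurable and has dimension at most $j+1$.

Take $1/n$-nets of $V_{B,E}\cap[-6,6]^B$ in the maximum norm. For fixed $B$ and all $|E|\le j$, they contain at most $n^{4j}$ points in total. Some net point is within $5j/n$ of $\Delta_B$. Soft-threshold it at level $5j/n$ and call the result $\bar v$. Each $\bar v_i$ lies between $0$ and $\Delta_i$. Therefore
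$$U_B+\bar v\in[-1,1]^B,\qquad\|\Delta\|_1\le\|\bar v\|_1+12j.$$

For fixed $\bar v$, the points $x$ of the cube with $x+\bar v$ in the cube form a box with $\pi_i=1-|\bar v_i|/2$, or the empty set. The product in (11) is then at most $e^{-\|\bar v\|_1/4}$. Summed over all thresholded net points with $\|\bar v\|_1>20j\ell$, these products give at most $n^{-j}$. Summing over $B$ and $j$ proves (c). ∎

**Lemma 4.** *Let $\kappa=m+m^{1/3}r^{2/3}$. Whp, for all $(O,u)\in\mathcal U$:*

*(a) $|B^0\setminus B^{O,u}|\le C\kappa\ell$;*

*(b) $\psi^{O,u}$ and $\psi^0$ differ in at most $C\kappa\ell^{3/2}$ coordinates outside $B^0$;*

*(c) $\|\psi^{O,u}-\psi^0\|_1\le C\kappa\ell^{5/2}$.*

*Proof.* The basis $B^{O,0}$ and its rows are independent of $W_O$. Thus, for $J\subset B^{O,0}$ with $|J|\ge r-2k$, the restriction of $W_O$ to $\ker W_J$ is conditionally a standard Gaussian matrix with at most $2k$ columns. Take a union bound over the at most $n^m(n+1)^{2k}$ pairs $(O,J)$ and over $k\ge m$. Whp, for all of them,
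$$\|W_O\delta\|\le C\sqrt{k\ell}\,\|\delta\|,\qquad\delta\in\ker W_J.\tag{12}$$

From now on let
$$k=\max\Big\{m,\ \max_{(O,u)\in\mathcal U}|B^0\setminus B^{O,u}|\Big\}.$$
For $(O,u)\in\mathcal U$, write $\delta=\zeta^{O,u}-\zeta^0$ and $\Delta=\psi^{O,u}-\psi^0$. Define
$$\mathcal E=\sum_{i\notin O}\Delta_i(\xi_i^{O,u}-\xi_i^0).$$
Every term is nonnegative, by monotonicity of $\partial|\cdot|$. Since $W^T\Delta=0$, we have $\mathcal E=\Delta_O^TW_O\delta$. Applying (12) with $J=B^0\cap B^{O,u}\cap B^{O,0}$ gives
$$\mathcal E\le C\sqrt{mk\ell}\,\|\delta\|.\tag{13}$$

Suppose that $\|\delta\|\ge Ck\ell/n$ for a large $C$. By (9), $\|\delta\|\le1$. By Lemma 2(b), at least $cn\|\delta\|-m\ge cn\|\delta\|/2$ residuals outside $O$ change sign, and each contributes at least $\|\delta\|/10$ to $\mathcal E$. Thus $\mathcal E\ge cn\|\delta\|^2$. Now (13) gives $\|\delta\|\le Ck\sqrt\ell/n$, a contradiction for large $n$. Hence, throughout $\mathcal U$,
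$$\|\delta\|\le Ck\ell/n,\qquad\mathcal E\le C\sqrt m\,(k\ell)^{3/2}/n.\tag{14}$$

(a) If $k\le Cm\ell$ there is nothing to prove. Otherwise choose $(O,u)$ with $|B^0\setminus B^{O,u}|=k$. These $k$ indices are near, by Lemma 3(a). Discard those in $O$, those with $1-|\psi_i^0|\le ck/r$, and those with $|\xi_i^{O,u}|\le ck/n$. By Lemmas 3(b) and 2(a), each step removes at most $k/4$ indices.

Each remaining index has $\xi_i^0=0$ and $|\psi_i^{O,u}|=1$. It therefore contributes at least $(1-|\psi_i^0|)|\xi_i^{O,u}|\ge ck^2/(rn)$ to $\mathcal E$. With (14),
$$\frac{ck^3}{rn}\le\frac{C\sqrt m\,(k\ell)^{3/2}}n,$$
so $k\le Cm^{1/3}r^{2/3}\ell$. This proves (a), and (14) now gives $\mathcal E\le C\kappa^2\ell^3/n$ throughout $\mathcal U$.

(b) At most $m+k$ of the coordinates in question lie in $O\cup B^{O,u}$. Every other one is a sign change and contributes at least $2|\xi_i^0|$ to $\mathcal E$. Suppose there are at least $2j$ sign changes, with $j\ge Cm\ell$. By Lemmas 2(a) and 3(a), at least $j$ of them have $|\xi_i^0|\ge cj/n$. Hence $j^2\le Cn\mathcal E\le C\kappa^2\ell^3$, which proves (b).

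(c) Combine (b) with Lemma 3(c). ∎

The next lemma shows that many score vectors are far apart.

**Lemma 5.** *Let $O=\{1,\dots,m\}$. Whp, for all $u,u'\in\{\pm1\}^O$ that differ in at least $m/4$ coordinates,*
$$\|\psi^{O,u}-\psi^{O,u'}\|^2\ge c\,m\max\Big\{1,\ \frac r{\kappa\ell^{5/2}}\Big\}.$$

*Proof.* Put $\Delta=\psi^{O,u}-\psi^{O,u'}$ and $B=B^{O,0}$. Clearly $\|\Delta\|^2\ge\|u-u'\|^2\ge m$. By Lemma 4(a,b), $\Delta$ is supported on $O\cup B\cup E$ for some $E$ disjoint from $O\cup B$ with $|E|\le j_0=\lceil C\kappa\ell^{3/2}\rceil$. Let $j=\lceil C_1j_0\ell\rceil$ with $C_1$ large. If $4j>r$, the bound $\|\Delta\|^2\ge m$ suffices, so assume $4j\le r$.

Since $j^2\ge r\ell^5$, whp (G3) holds with $2j$ for all of the at most $n^r$ submatrices of $W$ with $r$ rows. Intersect the span of the $2j$ lowest right singular vectors of $W_B$ with $\ker W_E$. This gives a space $V_E$ of dimension at least $j$ on which
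$$W_Ev=0,\qquad\|W_Bv\|\le Cj\|v\|/\sqrt r.$$

For each fixed $E$, this space depends only on the data outside $O$. The vector $g=W_O^T(u-u')$ is independent of those data, with law $N(0,\|u-u'\|^2I)$. Its projection on $V_E$ has squared norm at least $mj/2$, except with probability $e^{-j/16}$. For large $C_1$, this holds whp for all of the at most $(n+1)^{j_0}4^m$ triples $(E,u,u')$.

For a unit vector $v\in V_E$, the identity $W^T\Delta=0$ gives
$$|g^Tv|=|\Delta_B^TW_Bv|\le Cj\|\Delta\|/\sqrt r.$$
Hence $\|\Delta\|^2\ge cmr/j$, as required. ∎

### 6.5 Proof of Theorem 3

*Reduction to one coordinate.* Put $r=q-1$. After a linear change of coordinates,
$$X^S(\beta_S-\beta_S^*)=tz+W\zeta,\qquad t=\alpha^T(\beta_S-\beta_S^*)/\sigma,\qquad z=X^S\Sigma_S^{-1}\alpha/\sigma.$$
Here $(z,W)$ is an $n\times q$ standard Gaussian matrix independent of $\varepsilon$, and $T_n=z^T\operatorname{sgn}(\varepsilon)/(2f(0)\sqrt n)$. If $r=0$, read $\psi^0=\operatorname{sgn}\varepsilon$, and let $\psi^{O,u}$ equal $u$ on $O$ and $\psi^0$ elsewhere. The conclusions of Lemmas 4 and 5 are then immediate.

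Define the profile criterion
$$F_\theta(t)=\min_\zeta\|\varepsilon+\theta-tz-W\zeta\|_1,$$
and let $\hat t$ correspond to $\hat\beta$. By Theorem 2 and (7), $F_\theta(\hat t)\le\min F_\theta+o_p(1)$ uniformly.

Call $\psi$ a *certificate* for $v\in\mathbb R^n$ if
$$\psi\in[-1,1]^n,\qquad W^T\psi=0,\qquad\psi^Tv\ge\min_\zeta\|v-W\zeta\|_1-1/n.$$
Fix $x\in\mathbb R$ and put $e^x=\varepsilon-xz/\sqrt n$. If $\psi$ is a certificate for $e^x+\theta$, then for all $t$,
$$F_\theta(t)\ge\psi^T(\varepsilon+\theta-tz)\ge F_\theta(x/\sqrt n)-1/n-(t-x/\sqrt n)\,z^T\psi.$$
Taking $t=\hat t$ gives, uniformly,
$$(\sqrt n\,\hat t-x)\,z^T\psi/\sqrt n\ge-o_p(1).\tag{15}$$

By finite Fisher information, the regression model with error density $f$ is locally asymptotically normal. The law of $(e^x,z,W)$ is therefore contiguous to that of $(\varepsilon,z,W)$ (van der Vaart, 1998, Chapters 6 and 7). Any property of $(\varepsilon,z,W)$ that holds whp thus also holds whp for $(e^x,z,W)$. It suffices to construct certificates at $x=0$, where the score vectors are independent of $z$.

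*Part (i).* We claim that every $\varepsilon+\theta$, $\theta\in\Theta_m$, has a certificate $\psi$ such that, uniformly,
$$z^T(\psi-\operatorname{sgn}\varepsilon)=o_p(\sqrt n).\tag{16}$$

The vectors $\psi^0$ and $\operatorname{sgn}\varepsilon$ differ only where $|\varepsilon_i|\le|w_i^T\zeta^0|$. By (9) and (G1), there are $o_p(n)$ such indices. Thus $\psi^0$ satisfies (16), which settles the case $m=0$.

Let $m\ge1$, and let $\theta$ be supported in $O$ with $|O|=m$. Let $\zeta$ be a LAD fit of $v=\varepsilon+\theta$ on $W$, and let $u$ be the restriction of its score vector $\psi$ to $O$. Round $u$ to $u'$ with $(O,u')\in\mathcal U$, moving each coordinate by at most $n^{-3}$ and keeping coordinates equal to $\pm1$ unchanged.

Write $\zeta'=\zeta^{O,u'}$ and $\psi'=\psi^{O,u'}$. Both score vectors are orthogonal to the columns of $W$, and $\psi'$ is a subgradient at $v-W\zeta'$ outside $O$. Hence
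$$\psi^Tv-\psi'^Tv\le(u-u')^T(v_O-W_O\zeta')=(u-u')^TW_O(\zeta-\zeta')\le1/n.$$
The equality holds because $v_i=w_i^T\zeta$ whenever $|u_i|<1$. The last bound uses (9) and (G1). Since $\psi^Tv$ is the optimal value, $\psi'$ is a certificate.

Condition on $(\varepsilon,W)$. Since $\log|\mathcal U|\le5m\ell$,
$$\max_{\mathcal U}|z^T(\psi^{O,u}-\psi^0)|=O_p\Big(\sqrt{m\ell}\,\max_{\mathcal U}\|\psi^{O,u}-\psi^0\|\Big).$$
If $m\le r$, Lemma 4(c) and (G2) bound the last norm by $Cm^{1/3}r^{1/6}\ell^3$. If $m>r$, Lemma 4(c) and $\|\Delta\|^2\le2\|\Delta\|_1$ bound it by $C\sqrt m\,\ell^{5/4}$. In either case,
$$\max_{\mathcal U}|z^T(\psi^{O,u}-\psi^0)|=O_p\big(m\ell^{7/4}+m^{5/6}q^{1/6}\ell^{7/2}\big)=O_p(\sqrt n\,\ell^{-2/3}),$$
because $m\le m_*/\ell^5$. This proves (16).

By contiguity, every $e^x+\theta$ has a certificate with $z^T\psi=z^T\operatorname{sgn}(e^x)+o_p(\sqrt n)$ uniformly. The difference $z^T\{\operatorname{sgn}(e^x)-\operatorname{sgn}(\varepsilon)\}/\sqrt n$ has mean tending to $-2f(0)x$ and variance tending to zero. Therefore (15) becomes
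$$(\sqrt n\,\hat t-x)\,\{T_n-x+o_p(1)\}\ge-o_p(1).$$

This holds simultaneously for any finite set of values $x$. Given $\eta>0$, take a finite grid of mesh $\eta$ that covers $[T_n-2\eta,T_n+2\eta]$ with probability at least $1-\eta$. A grid point in $[T_n-2\eta,T_n-\eta]$ gives $\sqrt n\,\hat t\ge T_n-2\eta-o_p(1)$. A grid point in $[T_n+\eta,T_n+2\eta]$ gives the matching upper bound. Letting $\eta\downarrow0$ proves (3).

*Part (ii).* We use only $\lceil m_*\ell^2\rceil$ outliers. Denote this number by $m$ in what follows, and let $O=\{1,\dots,m\}$. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^O$ with at least $e^{m/8}$ elements, any two of which differ in at least $m/4$ coordinates. Lemma 5 and Sudakov's inequality give, whp,
$$E\Big[\max_{u\in\mathcal C}z^T\psi^{O,u}\ \Big|\ \varepsilon,W\Big]\ge c\max\{m,\ m^{5/6}r^{1/6}\ell^{-5/4}\}\ge c\sqrt n\,\ell^{5/12}.$$
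For the last inequality, use the first term when $q\le\sqrt n$ and the second otherwise.

The maximum is a $\sqrt n$-Lipschitz function of $z$, so its conditional variance is at most $n$. Whp some $u\in\mathcal C$ therefore has $z^T\psi^{O,u}\ge\sqrt n$. For this $u$, put
$$\theta_i=w_i^T\zeta^{O,u}-\varepsilon_i+u_i\quad(i\in O),\qquad\theta_i=0\quad(i\notin O).$$
The residuals of $\varepsilon+\theta$ at $\zeta^{O,u}$ equal $u$ on $O$. Hence $\psi^{O,u}$ is an exact score vector, and so a certificate, for $\varepsilon+\theta$.

Apply contiguity with $x=M+1$. Whp there are a $\theta$ supported on $O$ and a certificate $\psi$ for $e^x+\theta$ with $z^T\psi\ge\sqrt n$. For this $\theta$, (15) gives $\sqrt n\,\hat t\ge M+1-o_p(1)$ for every minimizer. ∎

### 6.6 Proof of Theorem 4

By Theorem 2, whp and uniformly the refit uses exactly the groups in $S$. Keep the coordinates of Section 6.5 and replace $|\cdot|$ by $H$ in the profile criterion and in (8). A score vector now has $\psi_i=H'(\xi_i)$ outside $O$.

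By convexity, the exact score vector of a Huber fit of $e^x+\theta$ on $W$ satisfies (15). It is therefore enough to prove (16) for these score vectors at $x=0$. Contiguity and the grid argument then apply unchanged. For $r=0$, the statements below about $\zeta$ are vacuous.

Let $I=\{i:|\varepsilon_i|\le h/2\}$. Since $r=o(nh)$, whp $W_I^TW_I\succeq cnh\,I_r$. If $\|\zeta\|\le\ell^{-2}$, then by (G1) at most $r$ indices have $|w_i^T\zeta|>h/2$.

Given two points $\zeta,\zeta'$ in this ball, remove these indices and $O$ from $I$. By (G1), this lowers the smallest eigenvalue by at most $C(r+m)\ell=o(nh)$. Both residuals of every remaining index lie in $[-h,h]$, so
$$\sum_{i\notin O}\{H'(\xi_i)-H'(\xi_i')\}(\xi_i-\xi_i')\ge cn\|\zeta-\zeta'\|^2.\tag{17}$$

At zero, the gradient of every tilted criterion has norm at most $\|W^TH'(\varepsilon)\|+2\sqrt m\max_O\|W_O\|=o_p(n\ell^{-2})$. By (17), whp each tilted criterion has a unique minimizer, and it lies in the ball. The same holds for the clean criterion.

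For the solutions at $(O,u)$ and $(O,u')$, denote the left side of (17) by $\mathcal E$. As in Lemma 4, $\mathcal E=(u-u')^TW_O(\zeta-\zeta')$. With (17) and (G1), this gives
$$\mathcal E\le C\|W_O\|^2\|u-u'\|^2/n\le h\|u-u'\|^2.$$
Since $H'$ is nondecreasing and $1/h$-Lipschitz, we also have $\mathcal E\ge h\sum_{i\notin O}(\psi_i^{O,u}-\psi_i^{O,u'})^2$. Consequently
$$\|\psi^{O,u}-\psi^{O,u'}\|\le2\|u-u'\|.$$

For any $\theta$ supported in $O$, including $\theta=0$, the score vector of the fit of $\varepsilon+\theta$ equals $\psi^{O,u}$ for some $u\in[-1,1]^O$. All these score vectors are thus within $4\sqrt m$ of the clean one, $\psi^0$. Each is also within $2\sqrt m\,n^{-3}$ of one indexed by $\mathcal U$. A union bound gives, uniformly,
$$z^T(\psi-\psi^0)=O_p(m\sqrt\ell)+o_p(1)=o_p(\sqrt n).$$
Finally, $\psi^0$ differs from $\operatorname{sgn}\varepsilon$ only where $|\varepsilon_i|\le h+|w_i^T\zeta^0|$. There are $o_p(n)$ such indices, and (16) follows. ∎

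### 6.7 Proof of Proposition 2

For $v\in\mathbb R^p$, let $\Lambda_\theta(v)=\|\varepsilon+\theta-Xv/\sqrt n\|_1-\|\varepsilon+\theta\|_1$. The classical LAD expansion (Pollard, 1991; Knight, 1998) gives, uniformly on compact sets,
$$\Lambda_0(v)=-v^TX^T\operatorname{sgn}(\varepsilon)/\sqrt n+f(0)v^T\Sigma v+o_p(1).$$
Moreover,
$$|\Lambda_\theta(v)-\Lambda_0(v)|\le2\|v\|\max_{|O|\le m}\sum_{i\in O}\|x_i\|/\sqrt n=o_p(1)\|v\|.$$
The penalty on the groups in $S$ changes by at most $\sqrt{ns}\,a_n\|v\|=o_p(1)\|v\|$. By convexity, every minimizer $\beta^\circ$ of $Q$ among vectors supported on $S$ satisfies, uniformly,
$$\sqrt n(\beta_S^\circ-\beta_S^*)=\frac{\Sigma_S^{-1}(X^S)^T\operatorname{sgn}(\varepsilon)}{2f(0)\sqrt n}+o_p(1).$$

The convex functions $\Lambda_\theta$ are uniformly $O_p(1)$ on the unit ball around $\sqrt n(\beta^\circ-\beta^*)$. Their subgradients $-X^T\psi/\sqrt n$ at the center are therefore uniformly $O_p(1)$. Since $\sqrt n\,b_n\to_p\infty$, (6) shows that whp every minimizer of $Q$ is supported on $S$. The expansion above then gives (3). As $\beta^*$ is fixed, it also shows that whp every group in $S$ is selected. ∎
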